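# Fitting Well-Conditioned Topic Models with O(k) Topics: the Error Ratio 1/Γ and Its Optimality under ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The independence coefficient $\Gamma$ of Kleinberg and Sandler is an $L_1$ analogue of the smallest singular value of a topic matrix. The unsupervised algorithms built on it learn a surrogate model with negative mixing coefficients, and Sandler asked whether a best mixture model can be found in feasible time.

For all fixed $\gamma,\varepsilon>0$ we give a randomized polynomial-time algorithm that takes the term distributions of an arbitrary collection and returns a nonnegative model with $O(k/\varepsilon^2)$ topics. Its average $L_1$ error is at most $\mathrm{OPT}/\gamma+\varepsilon$, where $\mathrm{OPT}$ is the least error of a $k$-topic model with $\Gamma\ge\gamma$. We need no anchor words, no pure documents and no prior on the mixing coefficients. Under the randomized Exponential Time Hypothesis (ETH), the ratio $1/\gamma$ is optimal for every $\gamma$.

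If the collection is generated exactly by such a model over $n$ words, then $O(kn\log n)$ documents of $O(k)$ words each suffice, again for fixed $\gamma,\varepsilon$. The guarantees concern fit, since the generating topics are in general not identifiable.

## 1. INTRODUCTION

Suppose that a collection of documents is well described by $k$ topics, none of which is close to a combination of the others. Is that enough to find a good topic model efficiently?

Kleinberg and Sandler [16] measured this property of a topic matrix $W$ by its *independence coefficient*
$$\Gamma(W)=\min_{y\neq0}\frac{\|Wy\|_1}{\|y\|_1}.$$
When $\Gamma$ is bounded below, they estimate the term distribution of a document from a number of words independent of the dictionary size. Sandler [21] turned this into a text classifier. Both papers work in the linear span of the topics, and describe a document by coefficients that may be negative. Sandler closes by asking whether a best mixture model can be found in feasible time.

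Requiring nonnegative coefficients leads to nonnegative matrix factorization, which is NP-hard [25]. Its general algorithms take time exponential in $k$ [3, 20], including the approximate algorithm of [3]. General methods for learning the mixing distribution are exponential in $k$ as well [18]. The known polynomial-time methods use further structure, such as:

- an anchor word for every topic [3, 5];
- catchwords together with dominant topics and nearly pure documents [7];
- a Dirichlet prior [2].

Conditioning of this $L_1$ kind is known to suffice for inference when the topics are given [4, 16]. The entrywise $L_1$ objective has approximation algorithms when signs are unrestricted [23], and has been applied to nonnegative factorization of text [22]. We know of no earlier algorithm that is polynomial in $k$ and produces a nonnegative model from a bound on $\Gamma$ alone.

We show that such a bound is enough if we allow a constant factor more topics. Let $\mathrm{OPT}_{k,\gamma}$ be the least average $L_1$ error of a model with at most $k$ topics and $\Gamma\ge\gamma$. Given the term distributions of *any* $m$ documents over $n$ words, we find a model with $O(k/\varepsilon^2)$ topics and
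$$\text{error}\ \le\ \frac{\mathrm{OPT}_{k,\gamma}}{\gamma}+\varepsilon$$
(Theorem 3.4). For fixed $\gamma$ and $\varepsilon$, this takes $nm\cdot k^{O(1)}$ operations. Under the randomized ETH, no polynomial-time algorithm achieves this with a smaller constant in place of $1/\gamma$ (Theorem 4.1). So $1/\Gamma$, which bounds the entries of the pseudoinverse in [16, 21], is also the exact approximation threshold of this problem. When the model holds exactly, short documents can replace the term distributions (Theorem 3.5).

**Algorithm overview.** In some experiments of [21], a person helps the algorithm by supplying a descriptive word, or *hint*, for each topic. We prove that a bound on $\Gamma$ forces hints to exist. Roughly, a typical topic puts at least a $\Gamma$ fraction of its mass on words for which it is responsible for a constant share of all occurrences.

We build the model one topic at a time. A new topic can be computed by a linear program from $O(\log k)$ documents that use it. Guessing these documents blindly would cost a factor of $k$ each. Among the documents that contain the hints, each guess costs only a constant factor, so the total cost is polynomial.

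Model error can hide a topic in a document by erasing its hints. This costs a $\Gamma$ fraction of the hidden mass, which is where the ratio $1/\Gamma$ comes from.

Section 2 fixes the model and notation. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bound. We end with open problems.

*Remark 1.* Several of our tools have well-known ancestors. Lemma 3.1 is in the spirit of Dor's theorem [10] that well-conditioned sequences in $L_1$ have large disjoint parts. Adding components greedily follows Li and Barron [17] and Young [26]. Guessing a small sample of the optimum is the method of Arora, Karger and Karpinski [6].

The lower bound uses birthday repetition [1] and Manurangsi's count of bicliques [19]. It also uses a proof whose local views can be simulated, as in [13, 15]; Feige and Kilian [11] brought that idea to covering problems. For NP-hardness of the related problem of computing Wyner's common information, see [8].

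## 2. GENERATIVE TEXT MODEL

As in [21], the letters $c,w,d$ index topics, words and documents. There are $n$ words and $m$ documents. Document $d$ has a *term distribution* $D_d$ and a weight $\rho_d>0$, with $\sum_d\rho_d=1$.

A *model* $(W,P)$ consists of topics $W_c$, which are distributions over words, and relevance vectors $P_d$, which are distributions over topics. Its error is
$$\operatorname{err}(W,P)=\sum_d\rho_d\|D_d-WP_d\|_1\in[0,2].$$
For $0<\gamma\le1$, $\mathrm{OPT}_{k,\gamma}$ is the minimum error over models with at most $k$ topics and $\Gamma(W)\ge\gamma$.

We represent the collection by the matrix $M_{wd}=\rho_dD_{wd}$, with row sums $\mu_w$. For matrices, $\|\cdot\|_1$ is the entrywise norm, so $\|M\|_1=1$. We write $M(B)$ for the sum of $M$ over a set $B$ of cells.

The *deficit* of a nonnegative matrix $Y$ is
$$\operatorname{def}(Y)=\|(M-Y)_+\|_1=1-\|Y\|_1+\|(Y-M)_+\|_1. \tag{1}$$
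The matrix $X_{wd}=\rho_d(WP_d)_w$ of a model has total mass one. Hence
$$\operatorname{err}(W,P)=2\operatorname{def}(X)=2\|(X-M)_+\|_1 .$$

## 3. ALGORITHM AND ANALYSIS

Fix $0<\varepsilon\le1/2$, and put
$$\delta=1/\lceil34/\varepsilon\rceil,\qquad \zeta=\delta\gamma .$$

For the analysis, fix a model attaining $\mathrm{OPT}_{k,\gamma}=2\tau$. Write its matrix as
$$X=\sum_{c=1}^k\pi_cW_c\alpha_c^{\mathsf T},\qquad \pi_c\alpha_{cd}=\rho_dP_{cd},$$
where $\pi$ and each $\alpha_c$ are probability vectors. If there are fewer than $k$ topics, the remaining terms have $\pi_c=0$. Let $x_w$ be the row sums of $X$.

### 3.1 Analyzing the mixture model

Define
$$H_c=\{w:\pi_cW_{wc}\ge\zeta^2\mu_w\},\qquad h_c=\sum_{w\in H_c}W_{wc}.$$
The following lemma is the only place where the analysis uses $\Gamma$.

**LEMMA 3.1.** *If $0\le\Lambda_c\le\pi_c$ for all $c$, then $\sum_c\Lambda_ch_c\ge\gamma\sum_c\Lambda_c-\zeta$.*

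PROOF. Let $s_c$ be independent random signs. Split each $W_c$ into its parts inside and outside $H_c$. Apply the triangle inequality to the former, and the second moment bound to the latter:
$$\gamma\sum_c\Lambda_c\le\mathbf E\Big\|\sum_cs_c\Lambda_cW_c\Big\|_1\le\sum_c\Lambda_ch_c+\sum_w\Big(\sum_{c:\,w\notin H_c}\Lambda_c^2W_{wc}^2\Big)^{1/2}.$$
The innermost sum is at most $\zeta^2\mu_w\sum_c\pi_cW_{wc}=\zeta^2\mu_wx_w$. Finally, $\sum_w\sqrt{\mu_wx_w}\le1$. $\square$

Since $M$ may differ from $X$, some words of $H_c$ may be missing from documents where the model expects them.

**DEFINITION 1 (HINTS).**

- A word is *starved* if $\mu_w<\zeta x_w$.
- A cell $(w,d)$ is *bad* if $w$ is starved or $M_{wd}<\zeta X_{wd}$.
- A word $w$ is a *hint for $(c,d)$* if $w\in H_c$ and $(w,d)$ is not bad.
- The pair $(c,d)$ is *kept* if its hints have $W_c$-mass greater than $\delta h_c+\zeta$. Otherwise it is *lost*.

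If $w$ is a hint for $(c,d)$, then
$$M_{wd}\ \ge\ \zeta\pi_cW_{wc}\alpha_{cd}\ \ge\ \zeta^3\mu_w\alpha_{cd}. \tag{2}$$

Let $u_c$ be $W_c$ with the starved words set to zero. Let $y_{cd}=\pi_c\alpha_{cd}$ for kept pairs, and $y_{cd}=0$ for lost ones. Note that $\sum_cy_{cd}\le\rho_d$. Our algorithm will compete with
$$Y=\sum_cu_cy_c^{\mathsf T}.$$

**LEMMA 3.2.** $\operatorname{def}(Y)\le\tau/\gamma+6\delta$.

PROOF. Write $X=X'+X''$, where $X'$ collects the lost pairs and $X''$ the kept ones. Let $\Lambda_c=\pi_c-\|y_c\|_1$ and $\Lambda=\sum_c\Lambda_c=\|X'\|_1$. The set $B$ of bad cells satisfies $M(B)\le2\zeta$.

If $(c,d)$ is lost, the words $w$ with $(w,d)\in B$ have $W_c$-mass at least $(1-\delta)h_c-\zeta$. By Lemma 3.1,
$$X'(B)\ge(1-\delta)(\gamma\Lambda-\zeta)-\zeta\ge\gamma\Lambda-3\zeta .$$

Outside $B$ we have $(X-M)_+\ge(X''-M)_+$. On $B$ we use
$$(X-M)_+\ge X'+X''-M\ge X'+(X''-M)_+-M.$$
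Summing over all cells gives
$$\tau\ \ge\ \|(X''-M)_+\|_1+\gamma\Lambda-5\zeta .$$
By (1), and since $\gamma\le1$,
$$\operatorname{def}(X'')=\Lambda+\|(X''-M)_+\|_1\le\tau/\gamma+5\delta .$$
The matrix $Y$ is $X''$ with the starved rows erased. These rows have $M$-mass at most $\zeta\le\delta$. $\square$

### 3.2 Finding one topic

Each round of the algorithm chooses a word vector $u\ge0$ with $\|u\|_1\le1$, and a document vector $v\ge0$. It tries to minimize a function of the form
$$G(u,v)=G_0+\sum_{w,d}g_{wd}(u_wv_d)+\sum_dg_d(v_d).$$

Call $G$ *admissible* if every $g_{wd}$ is convex, nonincreasing and 1-Lipschitz, every $g_d$ is nondecreasing, and all these functions vanish at zero. In that case
$$G(u,v')\le G(u,v)+\|v-v'\|_1\qquad\text{whenever }0\le v'\le v. \tag{3}$$

We use the parameters
$$K=\Big\lceil\frac{k}{\delta\zeta}\Big\rceil,\qquad L=\frac2{\delta^2},\qquad J=\Big\lceil\frac{L}{\delta\zeta^3}\Big\rceil,\qquad R=\Big\lceil\frac{\ln(2K/\delta)}{\delta^2}\Big\rceil .$$
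Here $L$ and $J$ do not depend on $k$, and $R$ is logarithmic in $k$.

**ALGORITHM 1 (ONE TRIAL).**
*Input:* $M$ and an admissible $G$.
*Output:* a pair $(u,v)$.
*Description:*

1. Draw words $w_1,\dots,w_L$ independently from $\mu$. Define a distribution on documents by $r_d=\frac1L\sum_lM_{w_ld}/\mu_{w_l}$.
2. Draw $i$ uniformly from $\{1,\dots,k/\delta\}$. Put $b(d,j)=ij\delta^2r_d$ for $0\le j\le J$.
3. Draw $R$ independent pairs $(d,j)$, with $d\sim r$ and $j$ uniform in $\{0,\dots,J\}$. For each word $w$ and each $x\in\{0,\delta\mu_w,2\delta\mu_w,\dots,K\mu_w\}$, let $\hat f_w(x)$ be the average over these pairs of
$$\frac{g_{wd}\big(x\,b(d,j)\big)}{b(d,j)},$$
read as zero when $j=0$. Interpolate $\hat f_w$ linearly between grid points.
4. Let $u$ minimize $\sum_w\hat f_w(u_w)$ subject to $0\le u_w\le K\mu_w$ and $\sum_wu_w\le1$.
5. Choose $v_d\in\{b(d,0),\dots,b(d,J)\}$, separately for each $d$, to minimize $G(u,v)$.

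Each $\hat f_w$ is convex and piecewise linear. Step 4 is therefore a linear program, in fact a fractional knapsack problem.

**LEMMA 3.3.** *Suppose that $\pi_c\ge\delta/k$ and $y_c\ne0$. With probability at least*
$$p_0=\frac{\delta}{4k}\,(2K/\zeta)^{-L}\,(J+1)^{-2R},$$
*Algorithm 1 returns a pair satisfying*
$$G(u,v)\le G(u_c,ky_c)+8\delta k\pi_c+\delta. \tag{4}$$
*For every other $c$, the pair $(0,0)$ satisfies (4).*

PROOF. The last claim follows from (3). For the first, we follow the steps of the algorithm.

*Hints.* A word that is not starved satisfies $W_{wc}\le x_w/\pi_c\le K\mu_w$. In particular, $u_c$ is feasible in step 4. Since some pair $(c,d)$ is kept, $h_c>\zeta$.

Call a document $d$ *reached* if $(c,d)$ is kept and one of $w_1,\dots,w_L$ is a hint for it. Call step 1 *successful* if the documents that are kept but not reached have $\alpha_c$-mass at most $\delta$.

Consider the following ideal way to draw a word. Sample from $W_c$ conditioned on $H_c$, and if the result is starved, replace it by a sample from $\mu$. For every kept pair $(c,d)$, this produces a hint with probability greater than $\delta$. Since $(1-\delta)^L\le\delta/2$, Markov's inequality shows that $L$ ideal draws are successful with probability at least $1/2$.

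The ideal distribution is pointwise at most $(K/\zeta+1)\mu\le(2K/\zeta)\mu$. So step 1 is successful with probability at least $\frac12(2K/\zeta)^{-L}$. Fix a successful outcome.

*Rounding.* With probability $\delta/k$, step 2 picks $i=\lfloor k\pi_c/\delta\rfloor$. Assume that it does.

By (2), reached documents satisfy $\alpha_{cd}\le Lr_d/\zeta^3$. For reached $d$ with $r_d>0$, put $j_d=\lfloor\alpha_{cd}/(\delta r_d)\rfloor\le J$. Put $j_d=0$ for all other documents. Let
$$a_d=\delta j_dr_d,\qquad \bar v_d=i\delta a_d=b(d,j_d).$$
On the kept documents, $a$ falls short of $\alpha_c$ by at most $2\delta$ in total: $\delta$ from unreached documents and $\delta$ from rounding. Consequently
$$\bar v\le ky_c,\qquad\|ky_c-\bar v\|_1\le2\delta k\pi_c+\delta. \tag{5}$$

*Sampling.* Consider the ideal distribution on pairs that gives probability $a_d$ to $(d,j_d)$ when $j_d\ge1$, and probability $(1-\|a\|_1)r_d$ to $(d,0)$. Under it, the quantity averaged in step 3 lies in $[-x,0]$ and has mean
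$$f_w(x)=\frac1{i\delta}\sum_dg_{wd}(x\bar v_d).$$
The function $f_w$ is 1-Lipschitz.

Let $e_w$ be the maximum of $(|\hat f_w(x)-f_w(x)|-\delta x)_+$ over the grid. Then $e_w\le K\mu_w$. For ideal samples, Hoeffding's inequality and a union bound over the grid give
$$\mathbf E\sum_we_w\le K\cdot\frac K\delta\cdot2e^{-2R\delta^2}\le\frac\delta2 .$$
So $\sum_we_w\le\delta$ with probability at least $1/2$. The ideal distribution is pointwise at most $(J+1)^2$ times the one used in step 3. The same event therefore occurs in the algorithm with probability at least $\frac12(J+1)^{-2R}$.

On this event, interpolation gives
$$|\hat f_w(x)-f_w(x)|\le\delta x+\delta\mu_w+e_w\qquad\text{for }0\le x\le K\mu_w.$$
Thus the objective of step 4 is within $3\delta$ of $\sum_wf_w(u_w)$ at every feasible point. For the minimizer $u$ we obtain
$$G(u,\bar v)-G(u_c,\bar v)\le i\delta\cdot6\delta\le6\delta k\pi_c .$$
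Step 5 ensures $G(u,v)\le G(u,\bar v)$. Now (3) and (5) give (4). $\square$

### 3.3 Joining the topics together

For $b>0$, define a smoothed positive part by
$$\varphi_b(x)=\begin{cases}(x+b)^2/(4b)&|x|\le b,\\ x_+&|x|>b,\end{cases}$$
and let $\varphi_0(x)=x_+$. For $b>0$ this function is convex, is at least $x_+$, has $0\le\varphi_b'\le1$, and satisfies
$$\varphi_b(x+a)\le\varphi_b(x)+\varphi_b'(x)\,a+\frac{a^2}{4b}. \tag{6}$$

Let $T=k/\delta^2$. For a nonnegative matrix $S$ and a nonnegative vector $\sigma$, put
$$\Phi_t(S,\sigma)=\sum_{w,d}\varphi_{\delta TM_{wd}}(tM_{wd}-S_{wd})+\sum_d\varphi_{\delta T\rho_d}(\sigma_d-t\rho_d).$$
The first sum penalizes words that are left unexplained. The second penalizes documents that receive too much topic mass.

**ALGORITHM 2 (FITTING A MODEL).**
*Input:* $D,\rho,k,\gamma,\varepsilon$.
*Output:* a model $(\hat W,\hat P)$ with $T$ topics.
*Description:*

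1. Set $S=0$ and $\sigma=0$.
2. For $t=1,\dots,T$:
   - (a) Let $G(u,v)=\Phi_t(S+uv^{\mathsf T},\sigma+v)-\Phi_{t-1}(S,\sigma)$.
   - (b) Run Algorithm 1 independently $\lceil\ln(100T)/p_0\rceil$ times. Among the results and $(0,0)$, let $(u^t,v^t)$ minimize $G$.
   - (c) Add $u^t(v^t)^{\mathsf T}$ to $S$, and add $v^t$ to $\sigma$.
3. Increase each $u^t$ arbitrarily to a probability vector $\hat W_t$. Set $\hat P_{td}=v^t_d/\sigma_d$. If $\sigma_d=0$, let $\hat P_d$ be any distribution.

**THEOREM 3.4 (MAIN THEOREM).** *Let $k\ge1$, $0<\gamma\le1$ and $0<\varepsilon\le1/2$. Given the term distributions and weights of any collection, Algorithm 2 returns a model with $k\lceil34/\varepsilon\rceil^2$ topics. With probability at least $0.99$,*
$$\operatorname{err}(\hat W,\hat P)\le\frac{\mathrm{OPT}_{k,\gamma}}\gamma+\varepsilon .$$
*The number of arithmetic operations is*
$$nm\cdot\Big(\frac{k}{\varepsilon\gamma}\Big)^{O\left(\varepsilon^{-2}\log\frac1{\varepsilon\gamma}\right)} .$$

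PROOF. The function $G$ of every round is admissible. Fix a round, and choose $c$ uniformly from $\{1,\dots,k\}$. We first show that
$$\mathbf E_c\,G(u_c,ky_c)\le\operatorname{def}(Y)+\delta. \tag{7}$$

Cells with $M_{wd}=0$ contribute nothing. For any other cell, put
$$\xi=k\,(u_c)_w\,y_{cd}\,\min(1,M_{wd}/Y_{wd}),$$
with $\xi=0$ if $Y_{wd}=0$. Then $\mathbf E\xi=\min(Y_{wd},M_{wd})$. Since $\xi$ takes $k$ equally likely nonnegative values, $\mathbf E\xi^2\le k(\mathbf E\xi)^2$. Hence $\mathbf E(M_{wd}-\xi)^2\le2kM_{wd}^2$.

The argument of this cell's term increases by at most $M_{wd}-\xi$. By monotonicity and (6), the term increases in expectation by at most
$$(M_{wd}-Y_{wd})_++\frac{kM_{wd}}{2\delta T}.$$

The argument of the term for document $d$ changes by $ky_{cd}-\rho_d$. This change has nonpositive mean and second moment at most $2k\rho_d^2$. So that term increases in expectation by at most $k\rho_d/(2\delta T)$. Summing all terms proves (7), because $k/(\delta T)=\delta$.

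By (7) and Lemma 3.2, the right side of (4) has average at most $\tau/\gamma+16\delta$. Apply Lemma 3.3 to a topic $c$ for which it is at most this average. Except with probability $1/(100T)$, the round finds a pair with
$$G(u^t,v^t)\le\tau/\gamma+16\delta.$$
The initial potential is $\delta T/2$. So with probability at least $0.99$, the final values of $S$ and $\sigma$ satisfy
$$\operatorname{def}(S/T)+\sum_d(\sigma_d/T-\rho_d)_+\ \le\ \Phi_T(S,\sigma)/T\ \le\ \tau/\gamma+17\delta. \tag{8}$$

The matrix $\frac1T\sum_t\hat W_t(v^t)^{\mathsf T}$ dominates $S/T$ and has column sums $\sigma_d/T$. The matrix of the output model is obtained from it by bringing these sums to $\rho_d$. Doing so removes at most $\sum_d(\sigma_d/T-\rho_d)_+$ mass. The deficit of the output is therefore at most the left side of (8), and
$$\operatorname{err}(\hat W,\hat P)\le2\tau/\gamma+34\delta\le\mathrm{OPT}_{k,\gamma}/\gamma+\varepsilon .$$

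Fractional knapsack is solvable in linear time, so one trial takes $O(nmJ+nRK/\delta)$ operations. Finally, $\ln(1/p_0)=O\big(\delta^{-2}\ln(k/\zeta)\ln(1/\zeta)\big)$. $\square$

*Remark 2.* Constant $\Gamma$ does not imply anchor words. For $k\ge3$, take one word for each pair of topics, and let each topic be uniform on its $k-1$ words. Any three numbers satisfy
$$|y_1+y_2|+|y_2+y_3|+|y_1+y_3|\ge\tfrac23(|y_1|+|y_2|+|y_3|).$$
Summing over all triples of topics gives $\Gamma\ge1/3$, although every word is shared equally by two topics.

### 3.4 Short documents

Now suppose that the weights are uniform, and that we see only $s$ independent words from each $D_d$. Let $\tilde D_d$ be their empirical distribution. We first estimate $D$ by a rescaled truncated SVD. This step is standard; see [14] for a sharper analysis in related sampling models.

**THEOREM 3.5.** *There is an absolute constant $C$ with the following property. Suppose that $D=WP$ for a $k$-topic model with $\Gamma(W)\ge\gamma$ and arbitrary $P$. Let $0<\varepsilon\le1/2$, and suppose that*
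$$s\ge\frac{Ck}{\varepsilon^2\gamma^2},\qquad m\ge\frac{Ckn\ln(2n)}{\varepsilon^2\gamma^2}.$$
*Then from $\tilde D$ one can compute a model with $O(k/\varepsilon^2)$ topics whose error with respect to $D$ is at most $\varepsilon$, with probability at least $0.9$. The time is polynomial for fixed $\gamma$ and $\varepsilon$.*

PROOF. Let $\nu_w=\mu_w+1/n$, and define $\tilde\nu$ in the same way from $\tilde D$. By a Chernoff bound for the words with $\mu_w>1/n$, we have $\tilde\nu\ge\nu/2$ except with probability $ne^{-ms/(8n)}$.

The vectors $z_d=\operatorname{diag}(\nu)^{-1/2}(\tilde D_d-D_d)$ are independent. They satisfy
$$\|z_d\|_2^2\le2n,\qquad \sum_d\mathbf E\,z_dz_d^{\mathsf T}\preceq(m/s)I.$$
The matrix Chernoff bound [24, Theorem 5.1.1] states that independent positive semidefinite $n\times n$ matrices $Z_d$ of norm at most $b$ satisfy
$$\mathbf E\Big\|\sum_d Z_d\Big\|\le(e-1)\Big\|\sum_d\mathbf EZ_d\Big\|+b\ln n .$$
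Put $A=\operatorname{diag}(\tilde\nu)^{-1/2}D$ and $\tilde A=\operatorname{diag}(\tilde\nu)^{-1/2}\tilde D$. By Markov's inequality, with probability at least $0.95$ the spectral norm satisfies $\|\tilde A-A\|^2=O(m/s+n\ln n)$.

Let $\hat A$ be the rank-$k$ truncation of $\tilde A$. Since $A$ has rank at most $k$, we have $\|\hat A-A\|_F\le2\sqrt{2k}\,\|\tilde A-A\|$. Because $\sum_w\tilde\nu_w=2$, Cauchy–Schwarz shows that the columns of $\operatorname{diag}(\tilde\nu)^{1/2}\hat A$ have average $L_1$ error
$$O\Big(\sqrt{k/s+kn\ln n/m}\Big).$$
Replace each column by an $L_1$-nearest distribution, which at most doubles its error. For large $C$, the resulting collection is within $\varepsilon\gamma/4$ of $D$.

Apply Theorem 3.4 to this collection with accuracy $\varepsilon/2$. The error with respect to $D$ is at most $\varepsilon/4+\varepsilon/2+\varepsilon\gamma/4\le\varepsilon$. $\square$

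## 4. OPTIMALITY OF THE RATIO

The randomized ETH states that no bounded-error algorithm decides 3SAT in time $2^{o(N_0)}$. By sparsification, $N_0$ may be taken to be the number of clauses [12].

**THEOREM 4.1.** *Assume the randomized ETH. Fix $0<\gamma\le1$ and $0\le a<1/\gamma$, and let $\varepsilon=(1-a\gamma)/2$. No randomized polynomial-time algorithm, given a weighted collection and $k$, returns with probability at least $2/3$ a model with $O\big(k\,e^{\sqrt{\ln nm}}\big)$ topics and error at most $a\cdot\mathrm{OPT}_{k,\gamma}+\varepsilon$.*

We use Dinur's PCP theorem [9] in its standard bounded-occurrence form. It maps a 3CNF formula with $N_0$ clauses, in polynomial time, to one with $N_0\operatorname{polylog}N_0$ clauses. Each new clause has three distinct variables, and each variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates a constant fraction of the new clauses.

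In our collection, both words and documents will be partial views of a proof of satisfiability, and topics will be complete proofs. We must write down the collection without knowing a proof. So we first arrange that partial views can be simulated.

### 4.1 A proof with simulable views

All bit arithmetic is modulo 2. Replace each variable of the formula by 51 *shares* whose sum is its value. Shares of its negation are obtained by flipping the first share.

A clause holds exactly when the product of its three negated literals is zero. Expanding this product in shares gives one monomial for each vertex of the grid $\{1,\dots,51\}^3$. Give each clause its own copy of the grid graph, with a new bit on every edge. At each vertex, impose the *constraint* that the incident edge bits sum to the monomial of that vertex.

Let $N=N_0\operatorname{polylog}N_0$ be the total number of shares and edge bits. Every constraint involves at most 9 bits, and every bit occurs in $O(1)$ constraints. Summing the constraints of one grid gives its clause. Hence there is a constant $\eta>0$ such that:

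> $(*)$ If the formula is unsatisfiable, every assignment to the $N$ bits violates at least $\eta N$ constraints on pairwise disjoint sets of bits.

Given a satisfying assignment, define a *random proof* $z$ as follows. Choose the shares uniformly subject to their sums. Then, independently for each clause, choose the edge bits uniformly among the solutions of its constraints. Solutions exist because the grid is connected and its monomials sum to zero.

The *block* of a formula variable consists of its shares and the edge bits of all clauses containing it. Call two bits *adjacent* if they lie in a common block. This graph has bounded degree. The restrictions of $z$ to disjoint, mutually nonadjacent sets are independent.

A set $U$ of bits is *safe* if each of its connected components has at most 25 elements.

**LEMMA 4.2.** *For every safe $U$, one can compute from the formula, in time $2^{O(|U|)}\operatorname{poly}(N)$, a distribution $q_U$ on $\{0,1\}^U$ with the following properties.*

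1. *Its positive values are at least $2^{-7|U|}$.*
2. *Assignments in its support violate no constraint contained in $U$.*
3. *If the formula is satisfiable, $q_U$ is the distribution of $z_U$.*

PROOF. Delete from each grid the edges in $U$, of which there are at most 25. In each of the three coordinates, call an index *touched* if an endpoint of a deleted edge has that index. At most 50 indices are touched in each coordinate.

The planes with untouched indices are intact, and planes in different directions meet. So all these planes lie in one *main* component. Every vertex outside the main component has all three of its indices touched.

Call a share *involved* if it belongs to $U$, or if its index is touched in the corresponding coordinate of some grid. A block contains at most 25 elements of $U$, so each variable has at most 50 involved shares. There are at most $6|U|$ involved shares in total.

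To define $q_U$, first choose the involved shares uniformly and independently. Then choose the edge bits in $U$ uniformly, subject to one equation for every component other than a main one. The equation says that the bits on the edges leaving the component sum to the sum of its monomials. These equations are solvable because each grid is connected and its main component is unconstrained.

Enumerating these choices gives the time bound and property 1. A constraint contained in $U$ belongs to a vertex that has become isolated. It is therefore one of our equations, which gives property 2.

In a random proof, any 50 shares of a variable are uniform, and different variables are independent. Given all the shares, the edge bits in $U$ are uniform among the assignments that extend to a solution. An assignment extends exactly when it satisfies the equation of every component, and the equation of a main component follows from the others. This proves property 3. $\square$

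### 4.2 The collection

Put $p=1/\lceil N^{1/25}\rceil$ and $E=\lceil N^{0.55}\rceil$. A *view* is an assignment to a set $V$ of bits. Its weight is
$$\omega=p^{|V|}(1-p)^{N-|V|}.$$
Both words and documents are views with $|V|\le2pN$.

Fix an integer $Q$. Let $w,d$ be views on $V,V'$, and put $U=V\cup V'$. We *retain* the cell $(w,d)$ if the two views agree on $V\cap V'$, the set $U$ is safe, and
$$2^{-Q-E}\le q_U(w\cup d)\le2^{-Q+E}.$$
Put $M^0_{wd}=\omega(w)\,\omega(d)\,q_U(w\cup d)$ on retained cells, and $M^0_{wd}=0$ elsewhere.

Choose $Q\in\{0,\dots,7N\}$ to maximize $\|M^0\|_1$. If this maximum is below $1/2$, declare the formula unsatisfiable. Otherwise let
$$M=M^0/\|M^0\|_1,\qquad k=2^{Q+2E}.$$
Remove the empty documents, and add $k$ new words of frequency zero.

Property 1 gives $Q\le28pN+E$. So the size of the collection, and the time needed to construct it, are $\exp(O(N^{0.96}\log N))=2^{o(N_0)}$.

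**LEMMA 4.3.** *If the formula is satisfiable, then $\|M^0\|_1=1-o(1)$ and $\mathrm{OPT}_{k,\gamma}\le2\gamma+o(1)$.*

PROOF. Draw a random proof $z$. Independently, draw sets $V,V'$ that contain each bit with probability $p$. Both have size at most $2pN$ with probability $1-o(1)$. There are $O(N)$ connected sets of 26 bits, so $U=V\cup V'$ is unsafe with probability $O(Np^{26})=o(1)$.

For a bit $v$ in a component $C$ of $U$ with $|C|\le25$, put
$$\xi_v=-|C|^{-1}\log_2q_C(z_C).$$
Put $\xi_v=0$ for all other bits. Then $0\le\xi_v\le7$. When $U$ is safe, independence across components gives $\sum_v\xi_v=-\log_2q_U(z_U)$.

The variable $\xi_v$ depends only on $U$ and $z$ within distance 25 of $v$. It is therefore independent of all but $O(1)$ of the others, and $\sum_v\xi_v$ has variance $O(N)$. By Chebyshev's inequality, the integer nearest its mean is a choice of $Q$ that retains mass $1-o(1)$. The maximizing choice retains at least as much.

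Let $\beta_z$ be the distribution of the view $z_V$ for a fixed proof $z$. Draw $k$ independent proofs, and put $X=\frac1k\sum_c\beta_{z_c}\beta_{z_c}^{\mathsf T}$. On a retained cell, with $q=q_U(w\cup d)$,
$$\mathbf E|X_{wd}-M^0_{wd}|\le\omega(w)\,\omega(d)\sqrt{q/k}\le2^{-E/2}M^0_{wd}.$$
The expected mass of $X$ on all other cells is $o(1)$. So some choice of proofs gives $\|X-M\|_1=o(1)$.

Restrict $X$ to our words and documents, and bring its column sums to those of $M$. This at most doubles the error, and yields a $k$-topic model with error $o(1)$.

Finally, move a $\gamma$ fraction of each topic to its own new word. The new rows ensure $\Gamma\ge\gamma$, and the error increases by at most $2\gamma$. $\square$

### 4.3 Unsatisfiable formulas

Write $\operatorname{ov}(Y)=\|\min(Y,M)\|_1$ for the overlap of $Y$ with the collection. Overlap is subadditive on nonnegative matrices. A model with matrix $X$ has error $2-2\operatorname{ov}(X)$.

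**LEMMA 4.4.** *Fix $0<\lambda<1$. Suppose that the formula is unsatisfiable and $\|M^0\|_1\ge1/2$. Then every nonnegative rank-one matrix $Y$ with $\operatorname{ov}(Y)>\lambda\|Y\|_1$ satisfies*
$$\|Y\|_1\le2^{-Q}\exp(-\Omega(N^{0.64})).$$

PROOF. Write $Y=\theta\beta\alpha^{\mathsf T}$, where $\beta$ and $\alpha$ are probability vectors. Let $F$ be the set of cells with $0<Y_{wd}\le(2/\lambda)M_{wd}$. Cells outside $F$ contribute at most $\lambda\theta/2$ to the overlap. So $F$ has probability at least $\lambda/2$ under $\beta\otimes\alpha$.

Let $t=\lceil\sqrt N\rceil$. Draw $w_1,\dots,w_t\sim\beta$ and $d_1,\dots,d_t\sim\alpha$ independently. By two applications of Jensen's inequality, all $t^2$ cells $(w_i,d_j)$ lie in $F$ with probability at least $(\lambda/2)^{t^2}$. Each outcome with this property has probability
$$\prod_i\beta_{w_i}\alpha_{d_i}\le\Big(\frac{4\cdot2^{E-Q}}{\lambda\theta}\Big)^t\prod_i\omega(w_i)\,\omega(d_i). \tag{9}$$

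For such an outcome, let $A_v\subseteq\{0,1\}$ be the set of values that the words $w_i$ give to bit $v$. Define $A'_v$ in the same way from the documents. There are at most $16^N$ possibilities for $(A,A')$. Every word agrees with every document, so $|A_v|+|A'_v|\le2$.

Let $Z(A)$ be the total weight of the views that take their values in $A$ and violate no constraint. We claim that
$$Z(A)Z(A')\le\exp(-\eta p^9N/2). \tag{10}$$
Ignoring the constraints, the left side is at most
$$\prod_v\big(1-p+p|A_v|\big)\big(1-p+p|A'_v|\big).$$
Call $v$ *fixed* if $|A_v|=|A'_v|=1$. A fixed bit contributes the factor 1, and any other bit contributes at most $1-p^2$. This proves (10) if at least $\eta N/2$ bits are not fixed.

Otherwise, extend the values of the fixed bits to a full assignment. By $(*)$, it violates at least $\eta N/2$ disjoint constraints that consist entirely of fixed bits. A view counted in $Z(A)$ cannot contain all the bits of any of these constraints. Each of them therefore contributes a further factor of at most $1-p^9$, and (10) follows.

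By property 2 of Lemma 4.2, the views in our outcomes violate no constraint. Summing (9) over the outcomes gives
$$(\lambda/2)^{t^2}\le16^N\Big(\frac{4\cdot2^{E-Q}}{\lambda\theta}\Big)^t\exp(-t\eta p^9N/2).$$
Taking $t$-th roots yields $\theta\le2^{-Q}\exp\big(O(N^{0.55})-\eta p^9N/2\big)$. Since $p^9N=\Theta(N^{0.64})$, the lemma follows. $\square$

PROOF OF THEOREM 4.1. Construct the collection and run the supposed algorithm on it. For large $N$, its allowance of topics is at most $ke^{N^{0.6}}$. Accept if it returns a model with at most that many topics and error at most $2-2.5\varepsilon$.

If the formula is satisfiable, Lemma 4.3 shows that with probability at least $2/3$ the error is at most
$$2a\gamma+\varepsilon+o(1)=2-3\varepsilon+o(1).$$

If it is unsatisfiable, apply Lemma 4.4 with $\lambda=\varepsilon$ to each rank-one term of the returned model. Their masses sum to one, so the total overlap is at most
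$$\varepsilon+ke^{N^{0.6}}\,2^{-Q}\exp(-\Omega(N^{0.64}))=\varepsilon+o(1).$$
The error is then at least $2-2\varepsilon-o(1)$, and we reject.

This decides 3SAT in randomized time $2^{o(N_0)}$, contradicting the hypothesis. $\square$

*Remark 3.* The lower bound is not confined to large errors. Scale the weights of the hard collection by any constant $\kappa\in(0,1)$, and give the remaining weight to a document consisting of one new word. With one more topic, the satisfiable case has optimum at most $2\gamma\kappa+o(1)$. In the unsatisfiable case, every permitted model has error at least $2\kappa-o(1)$.

## 5. CONCLUSION AND FURTHER DIRECTIONS

For fixed $\gamma$ and $\varepsilon$, a bound on the independence coefficient suffices to fit a nonnegative model with $O(k)$ topics in polynomial time. The error of the best $k$-topic model is amplified by at most $1/\gamma$, up to an additive $\varepsilon$. Under the randomized ETH this ratio cannot be reduced.

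Several questions remain. Our algorithm uses a factor $O(\varepsilon^{-2})$ more topics than the model it competes with, and we do not know how much of this is necessary. The exponent of $k$ is large and depends on $\gamma$ and $\varepsilon$, so the algorithm is not practical as it stands. Is a running time of $f(\gamma,\varepsilon)\cdot\operatorname{poly}(n,m,k)$ possible?

Our result for short documents assumes that the model holds exactly. Can the ratio $1/\gamma$, or any ratio depending only on $\gamma$, be achieved for an arbitrary collection from documents of $\operatorname{poly}(k)$ words?

Finally, a bound on $\Gamma$ does not make the topics unique. It would be interesting to find the weakest additional condition under which topics obtained from hints must be close to the generating ones.
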